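# Discrete Oracles Cannot Match Total Variation Oracles: A Dimension-Free Lower Bound for Deterministic Decomposable Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of $r$ submodular functions can be minimized up to error $O(R/t)$ with $t$ constrained total variation calls per summand, where $R$ measures the size of the base polytopes. Each of these calls is implemented with discrete minimization calls, and we ask how few discrete calls can suffice. We show that every deterministic algorithm making $t$ discrete calls per summand has worst-case error $\Omega(Rt^{-3/4}/\log t)$, even if each call also returns a dual certificate of the oracle's choice. More generally, with $t$ passes over the summands and an average of $k$ calls per summand in each pass, the error is $\Omega(R\max\{t^{-1},k^{-1/2}t^{-3/4}\}/\log t)$. Keeping the accelerated rate therefore requires $\Omega(\sqrt t/\log^2t)$ discrete calls per step, which is tight up to the logarithms. The bounds charge one unit per call and take the worst case over the size of the ground set. The hard instances are exponentially large in the number of calls.

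## 1 Introduction

Let $V$ be a set of $n$ elements. A function $F:2^V\to\mathbb R$ is submodular if $F(A)+F(A')\ge F(A\cup A')+F(A\cap A')$ for all $A,A'\subseteq V$. Throughout, $F(\varnothing)=0$. We study the problem

$$\min_{A\subseteq V}\ F(A):=\sum_{i=1}^rF_i(A),\qquad r\ge2, \tag{1}$$

where each $F_i$ is submodular and is accessed through the discrete oracle

$$\mathrm{SFM\mathbf D}_i:\qquad u\in\mathbb R^n\ \longmapsto\ \operatorname*{argmin}_{A\subseteq V}\ F_i(A)-u(A). \tag{2}$$

Fast methods for (1) are built on a stronger oracle, the proximal operator of the Lovász extension of $F_i$, known as the total variation oracle. Simulating it may take order $n$ discrete calls.

Sesh Kumar, Bach and Pock [1] observed that it is enough to solve the proximal problem in a small box $[-\varepsilon,\varepsilon]^n$. With $t$ such constrained calls per summand, their accelerated methods reach error

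$$O(\Delta\sqrt n/t),\qquad \Delta^2=r\sum_{i=1}^r\Delta_i^2, \tag{3}$$

where $\Delta_i$ is the diameter of the base polytope of $F_i$. Their analysis counts constrained total variation calls. Their experiments count discrete calls, and show that shrinking the box reduces this number substantially.

**Problem setting and approach.** This leaves a natural question. Can some choice of box, of regularizer or of outer method make (3) hold with $t$ counting *discrete* calls? If not, how many discrete calls must each accelerated step use?

We answer by constructing a resisting oracle. Each element of $V$ carries a path of a simple random walk, and the walk advances as the algorithm moves between summands. Each summand penalizes the distance to a lattice of sets, generated by the sets it used in its own answers and by one set $S$ fixed at the end. One discrete call adds only one generator. We prove that lattices with so few generators cannot nearly agree on a useful set other than through $S$, which the algorithm never sees.

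**Related work.** Total variation methods for (1) are developed in [4, 5, 6]. Ene, Nguyen and Végh [6] note that the two oracles reduce to each other at the cost of a factor $O(n)$. The algorithms of [7, 8] are efficient when the summands have small supports. The lower bounds of [5] concern alternating projections. Those of [9, 10, 11] concern value or subgradient oracles, and do not apply to (2), which minimizes a summand in one call.

The closest work is that of Woodworth and Srebro [12]. For Lipschitz convex summands on a Euclidean ball, they show that deterministic algorithms need $\Theta(r/\eta)$ proximal calls to reach error $\eta$. We borrow their division of a run into stages that each involve at most half of the summands. Resisting oracles and chains of consecutive differences go back to [13, 14]. Garber [15] proves lower bounds for a different weakening of proximal oracles. We know of no published lower bound for (2) that grows faster than $1/\eta$ at fixed $r$ and $\Delta\sqrt n$.

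**Contributions.** Let $R$ be a known upper bound on $\Delta\sqrt n$. Our main result, Proposition 4, is a trade-off between passes and calls that holds for all deterministic algorithms and all $r\ge2$. In the worst case over $n$, it has two consequences.

- Error $\eta$ requires $\tilde\Omega\big(r(R/\eta)^{4/3}\big)$ discrete calls, whereas $O(rR/\eta)$ constrained total variation calls suffice.
- Error $O(R/t)$ in $t$ passes requires $\Omega(\sqrt t/\log^2t)$ discrete calls per summand and pass, for every choice of $\varepsilon$ and of the regularizer.

Here $\tilde\Omega$ hides logarithms of $R/\eta$. The second bound is tight up to its logarithms. The algorithm showing this (Proposition 5) is a routine combination of known tools and is included only for that purpose. Our lower bounds do not cover randomized algorithms, and they do not exclude a rate $\mathrm{polylog}(n)\,R/t$.

## 2 Review of Submodular Function Minimization (SFM)

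We recall the standard facts that we use; see [2, 3]. For $s\in\mathbb R^n$ we write $s(A)=\sum_{v\in A}s_v$.

**Base polytope.** The base polytope of $F$ is
$$B(F)=\{s:\ s(V)=F(V),\ \ s(A)\le F(A)\text{ for all }A\}.$$
The Lovász extension is $f(w)=\max_{s\in B(F)}w^\top s$. For $w\in[0,1]^n$ it equals $\int_0^1F(\{w\ge\alpha\})\,d\alpha$.

**Dual certificates.** By Edmonds' min-max theorem, $A$ minimizes $F-u$ if and only if there is $s\in B(F)$ with

$$s(A)=F(A),\qquad s\le u\ \text{ on }A,\qquad s\ge u\ \text{ on }V\setminus A. \tag{4}$$

Also, if $\beta<\beta'$, every minimizer of $F(A)+\beta'|A|$ is contained in every minimizer of $F(A)+\beta|A|$.

**Lattices.** A lattice is a family of subsets of $V$ that contains $\varnothing$ and $V$ and is closed under union and intersection. Let $\mathcal L$ be a lattice, and let $G\ge0$ be submodular with $G(\varnothing)=G(V)=0$. Then

$$K(A)=\min_{U\in\mathcal L}\ |A\triangle U|+G(U) \tag{5}$$

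is submodular, because partial minimization preserves submodularity. It vanishes at $\varnothing$ and $V$, and its marginal values lie in $[-1,1]$. Hence $B(K)\subseteq[-1,1]^n$.

**Oracle model.** As in [1], a call $(i,u)$ returns a minimizer $A$ of $F_i-u$ together with a certificate $s$ as in (4). The oracle may choose any valid pair. Evaluating $F_i$, or minimizing over the sets between two nested sets as divide-and-conquer does, is one call with large entries in $u$.

A *visit* is a maximal run of consecutive calls to the same summand. For integers $t,k\ge1$, a *$(t,k)$-algorithm* is a deterministic algorithm that knows $n$, $r$ and $R$, and stops after at most $rt$ visits and at most $rtk$ calls. The calls are adaptive and may come in any order. The algorithm outputs a vector $w$, and its error is

$$\min_{\alpha\in\mathbb R}F(\{w\ge\alpha\})-\min_{A\subseteq V}F(A).$$

Thus the best level set of the output is selected for free. Every deterministic algorithm with at most $rt$ calls is a $(t,1)$-algorithm.

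## 3 A Resisting Oracle for Decomposable Submodular Functions

Fix a $(t,k)$-algorithm. We set

$$N=rtk,\qquad T=6t,\qquad Q=\min\{T,\,12k\sqrt T\},\qquad \Lambda=24\sqrt Q\,\log(3600T),$$

$$\gamma=\frac1{\Lambda\sqrt T},\qquad q=\Big\lceil\frac{50N}{\gamma}\Big\rceil,\qquad n=2^{2T+1}q^{N+1},\qquad R=2rn .$$

Other values of $R$ follow by rescaling. Section 3.1 builds the summands while the algorithm runs. Section 3.2 shows that their sum is large on every set the algorithm can produce.

### 3.1 Single submodular function

**Stages.** Cut each visit into consecutive pieces of $k$ calls, the last possibly shorter. There are at most $2rt$ pieces. Group them into consecutive *stages* of $\lfloor r/2\rfloor\ge r/3$ pieces. This can be done online and gives at most $T$ stages, which we number $j=T+1,\dots,2T$. Each stage involves at most $r/2$ summands and at most $kr/2$ calls.

**Splits.** We maintain a partition of $V$ into cells of equal size and refine it in two ways.

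- A *sign split* cuts every cell into two equal parts, labelled $+1$ and $-1$. The label given by the $j$-th sign split defines a vector $p_j\in\{-1,1\}^V$. We put $W_j=p_1+\dots+p_j$.
- A *sorted split along a vector $b$* orders every cell by $b$ and cuts it into $q$ consecutive equal parts, labelled $1,\dots,q$.

After $2T+1$ sign splits and $N+1$ sorted splits, every string of labels belongs to exactly one element. So for a uniformly random element of $V$ the labels are independent and uniform, and $(W_j)$ is a simple random walk.

> **Algorithm 1** Resisting oracle
>
> 1. Starting from the single cell $V$, make $T$ sign splits. Put $X=W_T/\sqrt T$.
> 2. When stage $j$ opens, make the sign split defining $p_j$. For each $i$, let $\mathcal L_i^j$ be the lattice generated by the sets $\{W_j\ge\alpha\}$, $\alpha\in\mathbb R$, and by the witnesses of summand $i$ from earlier stages.
> 3. Answer a repeated query as before. Otherwise, let the $l$-th call be $(i,u)$, made in stage $j$.
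>    - Put $a=u+\gamma X$, and let $b$ be $a$ clipped to $[-1,1]$.
>    - Make a sorted split along $b$, and call the new partition $\mathcal P_l$.
>    - With $c_l(C)=\max_Cb-\min_Cb$, define
>      $$G_l(U)=\sum_{C\in\mathcal P_l}c_l(C)\min\{|U\cap C|,\,|C\setminus U|\}.$$
>    - With $G_{<l}=\sum_{l'<l}G_{l'}$, choose a *witness* $U_l\in\operatorname{argmin}_{U\in\mathcal L_i^j}\ G_{<l}(U)-b(U)$.
>    - Return $A_l=(U_l\cup\{a>1\})\setminus\{a<-1\}$ and $s_l=\sigma_l-\gamma X$, with $\sigma_l$ constructed below.
> 4. When the algorithm outputs $w$, make the unused splits arbitrarily, keeping one of each kind. Then make a sorted split along $w$, and finally the sign split defining $p_{2T+1}$.

Let $S=\{W_{2T+1}>0\}$ and $G=\sum_lG_l$. Let $\mathcal L_i$ be the lattice generated by $S$ and all the witnesses of summand $i$. The hard instance is

$$F_i(A)=K_i(A)-\gamma X(A),\qquad K_i(A)=\min_{U\in\mathcal L_i}\ |A\triangle U|+G(U). \tag{6}$$

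Each $G_l$ is nonnegative and submodular, so $K_i$ has the form (5). Thus $F_i$ is submodular, $\Delta_i\le2\sqrt n$, and $\Delta\sqrt n\le R$.

Within a cell that undergoes a sorted split, the values $c_l(C)$ of the $q$ parts add up to at most $2$. Hence $G_l\le n/q$, and

$$0\le G\le Nn/q\le\gamma n/50. \tag{7}$$

By induction on $j$, the indicator of every set in $\mathcal L_i^j$ is a nondecreasing function of $(W_1,\dots,W_j)$. In particular, these sets are unions of cells throughout stage $j$.

**Construction of the certificate.** For unions $D$ of cells of $\mathcal P_l$, put
$$\bar K(D)=\min_{U\in\mathcal L_i^j}|D\triangle U|+G_{<l}(U).$$
This is a submodular function on the set of cells. Since $|b|\le1$, we have $|D\triangle U|-b(D)\ge-b(U)$. So $U_l$ minimizes $\bar K-b$, and $\bar K(U_l)=G_{<l}(U_l)$.

Take a certificate for this minimizer and spread it evenly within each cell. Let $\bar b$ denote the vector of cell averages of $b$. We obtain a vector $\bar\sigma$, constant on cells, such that

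$$\bar\sigma(V)=0,\qquad\bar\sigma(U_l)=G_{<l}(U_l),\qquad\bar\sigma(U)\le G_{<l}(U)\ \text{ for all }U\in\mathcal L_i^j, \tag{8}$$

with $\bar\sigma\le\bar b$ on $U_l$ and $\bar\sigma\ge\bar b$ elsewhere. Moreover $|\bar\sigma|\le1$, because $\bar K(C)\le|C|$ and $\bar K(V\setminus C)\le|C|$ for every cell $C$.

On each cell $C$, define
$$\sigma_l=\begin{cases}-1+\theta_C(b+1)&\text{if }C\subseteq U_l,\\ \phantom{-}1-\theta_C(1-b)&\text{otherwise,}\end{cases}$$
where $\theta_C\in[0,1]$ is chosen so that $\sigma_l(C)=\bar\sigma(C)$. The inequalities on $\bar\sigma$ make this possible. Then

$$|\sigma_l|\le1,\qquad\sigma_l\le b\ \text{ on }U_l,\qquad\sigma_l\ge b\ \text{ on }V\setminus U_l. \tag{9}$$

This construction uses only data available at the time of the call.

**Proposition 1.** *Every answer $(A_l,s_l)$ given by Algorithm 1 is valid for the instance (6).*

**Proof.** Consider a call $l$ to summand $i$ in stage $j$. An element of $V$ is determined by its cell $C\in\mathcal P_l$ and the string $z$ of its later labels. For $U\subseteq V$, define the *slice* $U^z$ as the union of the cells $C$ with $(C,z)\in U$. We claim the following:

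- (a) all slices of all sets in $\mathcal L_i$ belong to $\mathcal L_i^j$;
- (b) $\sigma_l\in B(K_i)$;
- (c) the pair $(A_l,s_l)$ satisfies (4).

For (a), slicing commutes with unions and intersections. So the sets whose slices all lie in $\mathcal L_i^j$ form a lattice $\mathcal M$. It contains $\mathcal L_i^j$, and therefore the witnesses of $i$ up to stage $j$.

For $j'>j$, the string $z$ fixes $W_{j'}-W_j$. Every slice of a level set of $W_{j'}$ is then a level set of $W_j$, so $\mathcal M$ contains the level sets of $W_{j'}$. By induction it contains every $\mathcal L_i^{j'}$. It also contains $S$, which proves (a).

For (b), let $U\in\mathcal L_i$ and let $z$ be uniform. For every union $D$ of cells of $\mathcal P_l$ we have $|U\cap D|=\mathbb E_z|U^z\cap D|$. Each $G_{l'}$ with $l'<l$ is a concave function of such cardinalities. Using (a), (8) and Jensen's inequality,

$$\bar\sigma(U)=\mathbb E_z\,\bar\sigma(U^z)\le\mathbb E_z\,G_{<l}(U^z)\le G_{<l}(U).$$

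On each cell $C$, the vector $\sigma_l-\bar\sigma=\theta_C(b-\bar b)$ sums to zero and is bounded in absolute value by $c_l(C)$. Hence $(\sigma_l-\bar\sigma)(U)\le G_l(U)$, and so $\sigma_l(U)\le G(U)$.

Since $|\sigma_l|\le1$, we get $\sigma_l(A)\le|A\triangle U|+G(U)$ for all $A\subseteq V$ and $U\in\mathcal L_i$. Together with $\sigma_l(V)=0$, this proves (b).

For (c), the set $U_l$ is a union of cells of $\mathcal P_{l'}$ for every $l'\ge l$. Therefore $G(U_l)=G_{<l}(U_l)=\sigma_l(U_l)$. By (9), $\sigma_l=1$ on $A_l\setminus U_l$ and $\sigma_l=-1$ on $U_l\setminus A_l$. It follows that
$$\sigma_l(A_l)=|A_l\triangle U_l|+G(U_l)\ge K_i(A_l),$$
and (b) turns this into an equality.

On $A_l\setminus U_l$ we have $\sigma_l=1<a$, and on $A_l\cap U_l$ we have $\sigma_l\le b\le a$. Symmetrically, $\sigma_l\ge a$ outside $A_l$. As $s_l-u=\sigma_l-a$, this is (4). ∎

### 3.2 Sum of submodular functions

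From now on the run is fixed. We write $\mathbb E$ for the average over $V$, and $\mathbb E_j$ for the conditional average given $p_1,\dots,p_j$. All the sets in $\mathcal L_i$ depend only on the signs.

Let $N_j^i$ be the number of calls to summand $i$ in stage $j$. Let $I_j^i=1$ if changing $p_j$ changes membership in some witness of summand $i$ from stage $j$, and let $I_j^i=0$ otherwise. This indicator is a function of $p_1,\dots,p_{j-1}$.

The next proposition says that $\mathcal L_i$ detects the order of two consecutive steps only when $I_j^i=1$, and that this is rare. Part (b) adapts the standard bound on the influences of a monotone function [16].

**Proposition 2.** *Let $i\in[r]$, $U\in\mathcal L_i$ and $T<j_0\le j\le2T$.*

*(a) If $\lambda$ is a function of $p_1,\dots,p_{j-1}$ that vanishes where $I_j^i=1$, then $\mathbb E[1_U\lambda\,(p_j-p_{j+1})]=0$. Moreover, $\mathbb E[1_U(W_T/T-p_{T+1})]=0$.*

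*(b) $\mathbb E_{j_0-1}[I_j^i]\le N_j^i/\sqrt{j-j_0+1}$.*

**Proof.** (a) Fix $p_1,\dots,p_{j-1}$ with $I_j^i=0$, and exchange $p_j$ with $p_{j+1}$. Among the positions of the walk, only $W_j$ can change.

Membership in the witnesses of $i$ from stages before $j$ is unaffected. So is membership in those of stage $j$, because $I_j^i=0$. Later witnesses, and $S$, are generated by earlier witnesses and by level sets of $W_{j'}$ with $j'>j$. By induction they are unaffected too.

Hence $1_U\lambda$ is invariant under the exchange, while $p_j-p_{j+1}$ changes sign. This gives the first identity. The second holds because $1_U$ depends on $p_1,\dots,p_{T+1}$ only through their sum.

(b) Let $U'$ be a witness from stage $j$, and put $\ell=j-j_0+1$. Replacing two consecutive signs $(-1,+1)$ by $(+1,-1)$ raises the path. Since $1_{U'}$ is nondecreasing in the path, $\mathbb E_{j_0-1}[1_{U'}p_{j'}]$ is nonincreasing in $j'\in[j_0,j]$. Therefore

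$$\ell\,\mathbb E_{j_0-1}[1_{U'}p_j]\le\mathbb E_{j_0-1}\big[1_{U'}(W_j-W_{j_0-1})\big]\le\mathbb E\,(W_j-W_{j_0-1})_+\le\sqrt\ell/2 .$$

The conditional probability that changing $p_j$ changes $1_{U'}$ equals $2\,\mathbb E_{j_0-1}[1_{U'}p_j]$, which is at most $1/\sqrt\ell$. A union bound over the witnesses concludes. ∎

We now show that a set correlated with $X$ cannot be close to all the lattices unless it depends on the last sign.

**Proposition 3.** *For all $A\subseteq V$ and all $U_1\in\mathcal L_1,\dots,U_r\in\mathcal L_r$,*

$$\frac1r\sum_{i=1}^r|A\triangle U_i|\ \ge\ \gamma X(A)-\gamma\sqrt T\,p_{2T+1}(A)-\frac{\gamma n}{50}. \tag{10}$$

**Proof.** We construct vectors $\xi_1,\dots,\xi_r\in\mathbb R^V$ such that

- (a) $\mathbb E[1_U\xi_i]=0$ for all $U\in\mathcal L_i$;
- (b) $\frac1r\sum_i\xi_i=X/\sqrt T-p_{2T+1}$;
- (c) $\mathbb E\exp\big(|\xi_i|/(24\sqrt Q)\big)\le3$.

These properties imply (10). Indeed, (c), the inequality $x_+\le e^x$ and $Q\le T$ give
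$$\mathbb E(|\xi_i|-\Lambda)_+\le72\sqrt Q\,e^{-\Lambda/(24\sqrt Q)}\le\frac1{50\sqrt T}.$$
Then (a) and (b) give

$$\mathbb E\Big[1_A\Big(\frac X{\sqrt T}-p_{2T+1}\Big)\Big]=\frac1r\sum_i\mathbb E[(1_A-1_{U_i})\xi_i]\le\frac\Lambda{rn}\sum_i|A\triangle U_i|+\frac1{50\sqrt T}.$$

Multiplying by $n/\Lambda=\gamma n\sqrt T$ yields (10).

*Construction.* Let $m=\lceil\sqrt T\rceil$, so that $m\le Q$ and $m\le2\sqrt T$. Divide the stages into at most $m$ *epochs* of $m$ consecutive stages, the last possibly shorter. A summand is *heavy* in an epoch if it receives more than $2km$ calls there. An epoch has at most $kmr/2$ calls, so fewer than $r/4$ summands are heavy in it.

Let $H_j$ be the set of heavy summands in the epoch of $j$, and let $J_j=\{i\notin H_j:\ I_j^i=1\}$. The set $H_j$ does not depend on the element. The set $J_j$ depends on $p_1,\dots,p_{j-1}$, and $|J_j|\le r/2$. Define

$$\lambda_j^i=\frac{r\,1_{\{i\notin H_j\cup J_j\}}}{r-|H_j|-|J_j|},\qquad\xi_i=\frac{W_T}T-p_{T+1}+\sum_{j=T+1}^{2T}\lambda_j^i\,(p_j-p_{j+1}).$$

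Property (a) follows from Proposition 2(a). Since $\frac1r\sum_i\lambda_j^i=1$, the average of the $\xi_i$ telescopes, which gives (b).

*Proof of (c).* Fix $i$, and put
$$\bar\lambda_j=\frac{r\,1_{\{i\notin H_j\}}}{r-|H_j|}\in[0,4/3],\qquad h_j=\lambda_j^i-\bar\lambda_j.$$
Then $\xi_i=M-M'+Z$, where

$$M=\sum_jh_jp_j,\qquad M'=\sum_jh_jp_{j+1},\qquad Z=\frac{W_T}T-p_{T+1}+\sum_j\bar\lambda_j(p_j-p_{j+1}).$$

We first bound the $h_j$. If $i\in H_j$ then $h_j=0$. If $i\in J_j$ then $|h_j|\le4/3$. Otherwise $0\le h_j\le16|J_j|/(3r)$. Using $|J_j|\le r/2$,

$$h_j^2\le\frac{16}9\,1_{\{i\in J_j\}}+\frac{128}9\,\frac{|J_j|}r. \tag{11}$$

Next, for every summand $i'$ and every $j_0$,

$$\mathbb E_{j_0-1}\sum_{j\ge j_0}1_{\{i'\in J_j\}}\le2m+\sum_{e=1}^m\frac{2km}{\sqrt{em}}\le6km\le12k\sqrt T .$$

Here the term $2m$ covers the epoch of $j_0$ and the next one. In the $(e+1)$-th epoch after that of $j_0$ we have $j-j_0\ge em$. Either $i'$ is heavy there and contributes nothing, or it receives at most $2km$ calls and Proposition 2(b) applies.

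The same sum is trivially at most $T$, hence at most $Q$. With (11), this gives
$$\mathbb E_{j_0-1}\sum_{j\ge j_0}h_j^2\le16Q\qquad\text{for every }j_0.$$

We now use Khasminskii's argument [17]. Let $Y=\sum_jh_j^2$. For each integer $d\ge1$,
$$Y^d\le d!\sum_{j_1\le\dots\le j_d}h_{j_1}^2\cdots h_{j_d}^2.$$
The first $d-1$ factors depend only on the signs before $j_{d-1}$. Conditioning on those signs, summing over $j_d$ and iterating gives $\mathbb EY^d\le d!\,(16Q)^d$. Thus $\mathbb Ee^{Y/(32Q)}\le2$.

Let $\theta=\pm1/(8\sqrt Q)$. Since $\cosh x\le e^{x^2/2}$ and $h_j$ depends only on $p_1,\dots,p_{j-1}$, we have $\mathbb Ee^{2\theta M-2\theta^2Y}\le1$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{\theta M}\le\big(\mathbb Ee^{2\theta M-2\theta^2Y}\big)^{1/2}\big(\mathbb Ee^{2\theta^2Y}\big)^{1/2}\le\sqrt2 .$$

So $\mathbb Ee^{|M|/(8\sqrt Q)}\le3$, and the same holds for $M'$.

Finally, $\bar\lambda_j$ is constant on epochs, so $Z$ is a linear combination of the signs with fixed coefficients. The first $T$ coefficients equal $1/T$. At most $m+1$ others are nonzero, and each is at most $4/3$ in absolute value. Their squares add up to at most $5Q$, so $\mathbb Ee^{|Z|/(8\sqrt Q)}\le2e^{5/128}\le3$. Hölder's inequality applied to $M$, $M'$ and $Z$ gives (c). ∎

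## 4 Theoretical Analysis

We can now state the main result.

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. For all integers $r\ge2$ and $t,k\ge1$, there is a size $n$ with $\log n=O(rtk\log(rtk))$ such that, for every $R>0$, every $(t,k)$-algorithm has error at least*

$$\frac{c\,R}{\log(2t)}\,\max\Big\{\frac1t,\ \frac1{k^{1/2}\,t^{3/4}}\Big\} \tag{12}$$

*on some instance with $n$ elements and $\Delta\sqrt n\le R$, for some valid choice of oracle answers.*

**Proof.** Run the algorithm against Algorithm 1. By Proposition 1, this is a valid run on the instance (6). The bound on $n$ follows from the choice of parameters.

Let $A$ be a level set of the output $w$. Before the last sign split, each cell was sorted by $w$ and cut into $q$ parts, and $A$ divides at most one of these parts. The sign $p_{2T+1}$ sums to zero on every part. Therefore
$$|p_{2T+1}(A)|\le\frac nq\le\frac{n}{50\sqrt T}.$$
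Apply Proposition 3 to sets $U_i$ attaining the minima in (6). Since $G\ge0$, we obtain

$$F(A)/r\ge-2\gamma n/50 .$$

On the other hand, $S$ belongs to every $\mathcal L_i$. By symmetry of the signs,

$$\mathbb E[X1_S]=\frac{\sqrt T}{2T+1}\,\mathbb E(W_{2T+1})_+\ge\frac{\sqrt T}{2\sqrt{3(2T+1)}}\ge\frac16,$$

where we used $\mathbb E|W_j|\ge(\mathbb EW_j^2)^{3/2}(\mathbb EW_j^4)^{-1/2}\ge\sqrt{j/3}$. With (7), this gives

$$F(S)/r\le\gamma n/50-\gamma n/6 .$$

The error is therefore at least

$$\frac{\gamma rn}{10}=\frac{R}{480\sqrt{TQ}\,\log(3600T)}.$$

Since $\sqrt{TQ}\le14\min\{t,\,k^{1/2}t^{3/4}\}$, this implies (12). ∎

**Total number of calls.** Take $k=1$. Any deterministic algorithm with $rt$ discrete calls has worst-case error $\Omega(Rt^{-3/4}/\log(2t))$. For $\eta$ below a sufficiently small constant multiple of $R$, guaranteeing error $\eta$ for all $n$ thus takes

$$\Omega\Big(r\,\Big(\frac{R/\eta}{\log(R/\eta)}\Big)^{4/3}\Big)$$

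discrete calls. By (3), $O(rR/\eta)$ constrained total variation calls suffice.

For $r=2$ and $k=1$ the hard instance has $\log n=O(t\log(2t))$. So a deterministic guarantee of the form $O\big(R(\log n)^\kappa(\log 2t)^{O(1)}/t\big)$ with $t$ discrete calls per summand requires $\kappa\ge1/4$.

**Calls per accelerated step.** If a $(t,k)$-algorithm has error $O(R/t)$ for all $n$, then (12) forces

$$k=\Omega\big(\sqrt t/\log^2(2t)\big). \tag{13}$$

This applies to every deterministic implementation of the scheme of [1] by discrete calls, whatever the regularizer and the schedule for $\varepsilon$.

**The hard summands are cut functions.** Every lattice is the family of closed sets of a directed graph. Each term of $G_l$ is the cut function of a star, minimized over the position of its center. Hence each $F_i$ in (6) is a minimum cut function with auxiliary nodes, and its oracle is one maximum flow computation in a graph hidden from the algorithm.

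**Sharpness of the bound per step.** To see that (13) cannot be improved beyond logarithms, we combine two known tools. These are the computation of a quantized total variation solution by level sets [18, 19], and the fast gradient method with an inexact oracle [20].

**Proposition 5.** *For all $t,k\ge1$, there is a $(t+1,k)$-algorithm whose error is at most $3R/t+2R/(k\sqrt t)$ on every instance with $\Delta\sqrt n\le R$. In particular, $k=\lceil\sqrt t\rceil$ gives error at most $5R/t$.*

**Proof.** For $\rho>0$, let
$$\phi_i(u)=\max_{x\in[0,1]^n}\ u^\top x-f_i(x)-\frac\rho2\|x\|^2.$$
Up to translation and scaling, this is a constrained total variation problem.

Given $u$, compute minimizers $A_1\supseteq\dots\supseteq A_k$ of $F_i(A)-u(A)+\rho\frac{2e-1}{2k}|A|$ for $e=1,\dots,k$, and put $\hat x=\frac1k\sum_e1_{A_e}$. By the integral formula for $f_i$, the vector $\hat x$ is optimal when each $\frac\rho2x_v^2$ is replaced by its piecewise linear interpolation at the multiples of $1/k$. So $\hat x$ is $\delta$-optimal for $\phi_i(u)$, with $\delta=\rho n/(8k^2)$.

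By strong concavity, $\frac\rho2\|\hat x-\nabla\phi_i(u)\|^2\le\delta$. Since $\phi_i$ is $(1/\rho)$-smooth, the affine function $\ell(u')=u'^\top\hat x-f_i(\hat x)-\frac\rho2\|\hat x\|^2$ satisfies

$$\ell(u')\le\phi_i(u')\le\ell(u')+\|u'-u\|^2/\rho+2\delta\qquad\text{for all }u'. \tag{14}$$

We minimize $\Phi(u)=\sum_i\phi_i(u_i)$ over $\mathcal U=\{(u_1,\dots,u_r):\sum_iu_i=0\}$. A first pass provides one base of each $F_i$. Let $u^0$ be the projection of this tuple onto $\mathcal U$.

Put $\tau_j=j(j+1)/2$, $\Psi_0(u)=\frac2\rho\|u-u^0\|^2$ and $z_0=v_0=u^0$. For $j=1,\dots,t$, let $\ell_j$ be the sum over $i$ of the affine models computed at $(\tau_{j-1}v_{j-1}+jz_{j-1})/\tau_j$, and set

$$\Psi_j=\Psi_{j-1}+j\ell_j,\qquad z_j=\operatorname*{argmin}_{\mathcal U}\Psi_j,\qquad v_j=(\tau_{j-1}v_{j-1}+jz_j)/\tau_j .$$

By (14), the inequality $j^2\le2\tau_j$ and the strong convexity of $\Psi_{j-1}$,

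$$\begin{aligned}\tau_j\Phi(v_j)&\le\tau_{j-1}\Phi(v_{j-1})+j\ell_j(z_j)+\tfrac2\rho\|z_j-z_{j-1}\|^2+2r\delta\tau_j\\&\le\tau_{j-1}\Phi(v_{j-1})+\Psi_j(z_j)-\Psi_{j-1}(z_{j-1})+2r\delta\tau_j .\end{aligned}$$

Summing gives $\Phi(v_t)\le\Psi_t(u)/\tau_t+2r\delta t$ for all $u\in\mathcal U$.

Let $\bar x_i$ be the average of the vectors $\hat x$ computed for summand $i$, with weights $j/\tau_t$. Taking $x$ to be the indicator of a minimizer of $F$ shows that $\Phi\ge-\min F-\rho rn/2$ on $\mathcal U$. By convexity of the $f_i$, for all $u\in\mathcal U$,

$$\sum_i\big(f_i(\bar x_i)-u_i^\top\bar x_i\big)-\min F\le\frac{4\|u-u^0\|^2}{\rho t^2}+\rho rn\Big(\frac12+\frac t{4k^2}\Big).$$

The algorithm outputs $w=\frac1r\sum_i\bar x_i$. Choose $s_i\in B(F_i)$ with $w^\top s_i=f_i(w)$, and take $u_i=s_i-\frac1r\sum_{i'}s_{i'}$. Then the sum on the left is at least $f(w)$, and $\|u-u^0\|^2\le\sum_i\Delta_i^2\le R^2/(rn)$.

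The best choice of $\rho$ gives $f(w)-\min F\le\frac{2R}t\sqrt{2+t/k^2}$. Since $w\in[0,1]^n$, some level set of $w$ has value at most $f(w)$. ∎

## 5 Conclusion

Constraining the total variation problem cannot make the rate (3) hold in terms of discrete calls. For deterministic algorithms and in the worst case over the ground set, an accelerated step costs $\sqrt t$ discrete calls up to logarithmic factors, and no rearrangement of the calls improves on the rate $t^{-3/4}$ by more than a logarithm.

Several questions are not settled here. When the number of passes is unrestricted, Propositions 4 and 5 place the dimension-free exponent of $R/\eta$ between $4/3$ and $3/2$. The resisting oracle needs a deterministic algorithm and an exponentially large ground set. It also charges one unit per call, so it does not bound the total size of the subproblems, which divide-and-conquer keeps small [18, 19].
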